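# A Branching Dimension for Adversarially Robust Learning with Uncertain Perturbation Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust learning when the perturbation type is only known to lie in a class $\mathcal U$ and the learner can query a perfect attack oracle. Lechner, Pathak and Urner showed that every VC class is learnable if $\mathcal U$ is a finite union of chains, and that thresholds are not learnable for a class with two independent radii. We determine which structural assumptions on $\mathcal U$ guarantee learnability. The answer is a *branching dimension* that involves the perturbation sets of only two inputs at a time. If it is finite, every VC class is learnable with the sample complexity of ordinary PAC learning, in both the realizable and the agnostic case. If it is infinite, thresholds on $\mathbb N$ are not learnable with respect to some *minor* of $\mathcal U$, a class obtained by deleting, copying and renaming. Finite branching dimension is therefore the weakest condition inherited by minors that makes all VC classes learnable. Under a stronger two-point condition, the number of queries in the realizable case is polynomial in the sample size and the dual VC-dimension. This covers adversaries that combine one unknown radius with a separate unknown subspace of directions at every input.

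## 1 Introduction

A robustness guarantee refers to a set of admissible perturbations, and the designer of a classifier rarely knows this set. Montasser et al. [2021] proposed to compensate by giving the learner an oracle that attacks candidate classifiers. If nothing is known about the perturbations, this works exactly for hypothesis classes of finite Littlestone dimension, which excludes even thresholds.

Lechner et al. [2023] showed that prior knowledge can remove this restriction. In their model, the true perturbation type belongs to a known class $\mathcal U$. If $\mathcal U$ is a finite union of totally ordered classes (chains), then every VC class is learnable with the oracle. On the other hand, learning is impossible for thresholds when two inputs have independent unknown radii. They asked whether a simple dimension governs learnability in their model.

Much lies between these two results. An adversary may, for example, move each input along a subspace that is unknown and changes arbitrarily from input to input. Such a class is not a finite union of chains, and no finite number of queries reveals how the adversary acts on unseen inputs.

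We locate the boundary for guarantees that rest on the structure of $\mathcal U$. By structure we mean the pattern of which types allow which attacks, regardless of where the perturbed points lie in the domain. Being a union of $K$ chains under inclusion is such a property. We show that there is a single obstruction: deep binary trees encoded in the perturbation sets of two inputs. When it is absent, uncertainty about the adversary costs queries but no additional samples beyond the usual VC rates.

The sufficiency result applies to each individual pair $(\mathcal H,\mathcal U)$. The necessity result applies to $\mathcal U$ together with its minors, and Section 4 explains why this qualification is needed.

### 1.1 Related work

For a known perturbation type, Montasser et al. [2019] proved that VC classes are learnable. Montasser [2026] and Hanneke and Shaeiri [2026] obtained the optimal realizable sample complexity by bagging robust empirical risk minimizers, and the latter also obtained the optimal agnostic rate. Our statistical analysis adapts their arguments, including the prefix averaging of Aden-Ali et al. [2023]. Our task is to find a substitute for the robust empirical risk minimizer when the type cannot be identified.

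The closest results are the two attack oracle theorems above, for Littlestone classes [Montasser et al., 2021] and for finite unions of chains [Lechner et al., 2023]. Montasser [2026] improved the query bound in the first. Both hypotheses imply that our dimension is finite, although the specialized query bounds are better than our general one. Ashkezari [2026] treats finite classes of perturbation types in an online model.

Our query strategy follows the rank-decreasing principle of Littlestone [1988], and uses minimax and sparsification as in Moran and Yehudayoff [2016]. The Ramsey lemmas we need are of a standard kind [Milliken, 1979, Alon et al., 2019, Fioravanti et al., 2024]. Our trees resemble the model-theoretic property SOP$_2$ [Džamonja and Shelah, 2004]. Lemma 3 is in the spirit of the reduction from $k$-wise to pairwise inconsistency of Chernikov and Ramsey [2016].

### 1.2 Overview of results

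Section 2 defines the branching dimension of a class $\mathcal U$ and of a pair $(\mathcal H,\mathcal U)$.

In Section 3 we prove that finite VC-dimension and finite branching dimension give learnability at the standard PAC rates (Theorem 1). We then bound the number of queries under a stronger condition (Theorem 2), and apply this to perturbations along unknown subspaces (Observation 2).

In Section 4 we show that every class of infinite branching dimension has a minor for which thresholds are not learnable (Theorem 3). This yields the characterization (Theorem 4). Proofs not given in the main text are in the appendix.

## 2 Setup

We use the model of Lechner et al. [2023]. A *perturbation type* is a map $u:\mathcal X\to2^{\mathcal X}$ with $x\in u(x)$. For $f:\mathcal X\to\{0,1\}$ and a distribution $P$ over $\mathcal X\times\{0,1\}$, let

$$\ell^u(f,x,y)=\mathbb 1[\exists z\in u(x):f(z)\ne y],\qquad \mathcal L_P^u(f)=\mathbb E_{(x,y)\sim P}\,\ell^u(f,x,y).$$

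The learner knows a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a class $\mathcal U$ that contains the true type $u^*$. We write $d\ge1$ for the VC-dimension of $\mathcal H$ and $d^*$ for its dual VC-dimension. These satisfy $d^*<2^{d+1}$ [Assouad, 1983]. We make the customary measurability assumptions, which are automatic when $P$ has countable support.

**Oracle access and learnability** A *perfect attack oracle* is a function that maps a query $(f,x)$ to some $z\in u^*(x)$ with $f(z)\neq f(x)$, or to the answer "robust" if there is no such $z$.

We call $\mathcal H$ *learnable with respect to $\mathcal U$* if a possibly randomized learner, using $m(\epsilon,\delta)$ samples and $n(\epsilon,\delta)$ queries, outputs with probability at least $1-\delta$ a classifier $f$ such that

$$\mathcal L_P^{u^*}(f)\le\inf_{h\in\mathcal H}\mathcal L_P^{u^*}(h)+\epsilon .$$

This must hold for every $P$, every $u^*\in\mathcal U$ and every perfect attack oracle for $u^*$. In the *realizable case* it is required only when the infimum is zero. Our classifiers never abstain.

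**Attacks and scenarios** An *attack* on a labeled example $(x,y)$ is a triple $e=(x,y,z)$ with $z\in\mathcal X$. A type $u$ *allows* $e$ if $z\in u(x)$, and a hypothesis $h$ *fails on* $e$ if $h(z)\ne y$. A *scenario* for a set $T$ of examples is a pair $(h,u)\in\mathcal H\times\mathcal U$ with $\ell^u(h,x,y)=0$ for all $(x,y)\in T$.

We identify tree nodes with strings, and write $w\sqsubseteq\eta$ if $w$ is a prefix of $\eta$.

**Definition 1** (Branching dimension). *The dimension $\mathrm{br}(\mathcal U)$ is the supremum of all $L$ for which there are points $x,x'$ (possibly equal), types $u_\eta\in\mathcal U$ for $\eta\in\{0,1\}^L$, and pairs $(z_w,z'_w)$ for binary strings with $1\le|w|\le L$, such that*

$$(z_w,z'_w)\in u_\eta(x)\times u_\eta(x')\iff w\sqsubseteq\eta .$$

*The dimension $\mathrm{br}(\mathcal H,\mathcal U)$ is the supremum of all $L$ for which there are two examples (possibly equal), scenarios $(h_\eta,u_\eta)$ for them, and, for each $w$, one attack on each example, such that:*

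- *if $w\sqsubseteq\eta$, then $u_\eta$ allows both attacks of $w$;*
- *otherwise, $h_\eta$ fails on at least one of them.*

The unlearnable class in Observation 3 of Lechner et al. [2023] has infinite branching dimension. For each $t\in(0,6)$ it contains a type with radius $t$ at $x=-3$ and radius $6-t$ at $x'=3$. Assign increasing values of $t$ to the leaves. Label a node by $(\alpha-3,\beta-3)$, where $\alpha$ and $\beta$ are the smallest and largest values below it.

**Observation 1.** *We have $\mathrm{br}(\mathcal H,\mathcal U)\le\mathrm{br}(\mathcal U)$ and $\mathrm{br}(\mathcal H,\mathcal U)=O(\mathrm{Ldim}(\mathcal H))$. If $\mathcal U$ is a union of $K$ chains, then $\mathrm{br}(\mathcal H,\mathcal U)\le\log_2K$.*

Here chains may be taken in the order of Lechner et al. [2023], in which $u\preceq_{\mathcal H}u'$ if, for all $x$, every $h\in\mathcal H$ that is constant on $u'(x)$ is constant on $u(x)$.

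*Proof.* If $h_\eta$ fails on an attack, then $u_\eta$ does not allow it. This gives the first bound.

The leaf $\eta$ can be found with $2L$ adaptive evaluations of $h_\eta$. A class of Littlestone dimension $\lambda$ realizes at most $\sum_{i\le\lambda}\binom{2L}{i}$ paths in a decision tree of depth $2L$ [Ben-David et al., 2009]. This sum must be at least $2^L$, so $L=O(\lambda)$.

For leaves $\eta\neq\eta'$, the hypothesis $h_{\eta'}$ is robust on both examples under $u_{\eta'}$ but not under $u_\eta$. So the $2^L$ types are pairwise incomparable. $\square$

## 3 Learning with finite branching dimension

**Theorem 1.** *Let $\mathrm{VC}(\mathcal H)=d<\infty$ and $\mathrm{br}(\mathcal H,\mathcal U)=L<\infty$. Then $\mathcal H$ is learnable with respect to $\mathcal U$ with a perfect attack oracle. The sample complexity is*

$$m=O\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right)\ \text{(realizable)},\qquad m=O\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)\ \text{(agnostic)},$$

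*with absolute constants. The number of queries is bounded by a function of $d,L,\epsilon,\delta$. In the realizable case it is at most $C(d,L)\,m^{O(d)}$.*

The sample bounds are optimal in the worst case, since the type $u(x)=\{x\}$ gives ordinary PAC learning.

The learner does not try to identify $u^*$ or to find a single robust hypothesis in $\mathcal H$. It looks for a mixture of hypotheses in which every allowed attack on the sample fools only a small fraction. We show that either such a mixture is found quickly, or the possible answers of the oracle form a deep tree. Any such tree can be reduced to one on two examples. Bagging the mixtures then gives the sample bounds (Appendix B.2).

### 3.1 Certifying a committee

Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in the product topology. It has the same restrictions to finite sets as $\mathcal H$, and hence the same $d$ and $d^*$.

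A *committee* $g$ is a finitely supported distribution on $\bar{\mathcal H}$. We write $g(z)=\Pr_{h\sim g}[h(z)=1]$ and define its *soft loss* by

$$s(g,x,y)=\max_{z\in u^*(x)}|g(z)-y| .$$

A *$k$-dilemma* is a $k$-tuple of attacks such that every $h\in\mathcal H$ fails on at least one of them.

**Lemma 1.** *For $\gamma\in(0,1/10]$ there is an integer $k\ge 2$ with $k=O(\frac d\gamma\log\frac1\gamma)$ such that the following holds. If no $k$-dilemma can be formed from a set $A$ of attacks, then some committee $g$ satisfies $|g(z)-y|\le\gamma$ for all $(x,y,z)\in A$.*

The proof is in Appendix B.1. Fix $\gamma$ and this $k$.

Let $V$ be a set of scenarios for a finite set $T$. A *dilemma tree* for $V$ is a complete $k$-ary tree whose edges carry attacks on examples of $T$, such that:

- the edges leaving each internal node form a $k$-dilemma;
- for each root-to-leaf path, some scenario in $V$ has a type that allows all attacks on the path.

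Let $\mathrm{rank}(V)$ be the supremum of the depths of such trees, with $\mathrm{rank}(\emptyset)=-1$. Let $R(m,k)$ be the supremum of the rank of the set of all scenarios for $T$, over $|T|\le m$. Write $V_e$ for the scenarios in $V$ whose type allows $e$.

**Lemma 2.** *Suppose $R(m,k)<\infty$. There is a deterministic procedure $\mathrm{Certify}$ that, given $T$ with $|T|\le m$, makes at most $m(R(m,k)+1)$ queries. It either gives up or returns a committee $g$ with $s(g,x,y)\le\gamma$ for all $(x,y)\in T$. It does not give up if some $(h,u^*)$ is a scenario for $T$.*

*Proof.* Start with the set $V$ of all scenarios for $T$, and repeat the following round. If $V$ is empty, give up. Otherwise let

$$A=\{e:\mathrm{rank}(V_e)=\mathrm{rank}(V)\}.$$

No $k$-dilemma can be formed from $A$, since placing it above deepest trees for the sets $V_e$ would give a tree of depth $\mathrm{rank}(V)+1$. Choose a committee $g$ for $A$ by Lemma 1.

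For $y\in\{0,1\}$, let $f_y(z)=y$ if $|g(z)-y|\le\gamma$, and $f_y(z)=1-y$ otherwise. Every type allows $(x,y,x)$, so this attack lies in $A$ and $f_y(x)=y$ for all $(x,y)\in T$.

Query $(f_y,x)$ for each $(x,y)\in T$. If all answers are "robust", return $g$. Otherwise we obtain an attack $e\notin A$ that $u^*$ allows, and we replace $V$ by $V_e$. This lowers the rank and removes no scenario with type $u^*$.

We make all choices by fixed rules. For a fixed oracle, the result then depends only on $T$. $\square$

A dilemma tree may involve all $m$ examples, and its conflicts may need $k$ attacks at once. The next lemma reduces both numbers to two.

**Lemma 3.** *If $\mathrm{br}(\mathcal H,\mathcal U)=L<\infty$, then $R(m,k)<m^kN$, where $N$ depends only on $k$ and $L$.*

*Proof.* We use the subtrees and the Ramsey lemma of Appendix A. Write $\nu\lhd\mu$ if $w0\sqsubseteq\nu$ and $w1\sqsubseteq\mu$ for some $w$. Let $N$ be the number of levels that Lemma 5(b) needs for $k^2$ colors and a subtree with $3L+4$ levels.

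Suppose there is a dilemma tree of depth $m^kN$. For an internal node $\nu$, let $e(\nu,a)$ be the attack on its $a$-th outgoing edge. Choose a scenario $(h_\nu,u_\nu)$ whose type allows the path to $\nu$. Then

$$\nu a\sqsubseteq\mu\ \Longrightarrow\ u_\mu\text{ allows }e(\nu,a). \tag{1}$$

This property passes to subtrees.

Color each internal node by the $k$-tuple of examples that it attacks. By Lemma 5(a), there is a subtree with $N$ levels in which the example attacked by $e(\nu,a)$ depends only on $a$.

Next color each pair $\nu\lhd\mu$ by some $(a,b)$ such that

$$h_\mu\text{ fails on }e(\nu,a)\quad\text{and}\quad h_\nu\text{ fails on }e(\mu,b). \tag{2}$$

Such indices exist because both nodes carry dilemmas. By Lemma 5(b), we pass to a subtree with $3L+4$ levels in which one pair $(a,b)$ satisfies (2) for all $\nu\lhd\mu$.

Map binary strings into this subtree by $\pi(\emptyset)=\emptyset$ and $\pi(wc)=\pi(w)\,c\,a\,b$ for $c\in\{0,1\}$. Give the string $wc$ the two attacks

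$$e(\pi(w)c,\ a)\quad\text{and}\quad e(\pi(w)ca,\ b).$$

All first attacks are on one example, and so are all second attacks. Give each leaf $\eta\in\{0,1\}^{L+1}$ the scenario of $\pi(\eta)$. There are three cases.

- If $wc\sqsubseteq\eta$, both attacks are allowed, by (1).
- If $wc\lhd\eta$, then $\pi(w)c\lhd\pi(\eta)$, and $h_{\pi(\eta)}$ fails on the first attack.
- If $\eta\lhd wc$, then $\pi(\eta)\lhd\pi(w)ca$, and $h_{\pi(\eta)}$ fails on the second attack.

Hence $\mathrm{br}(\mathcal H,\mathcal U)\ge L+1$, a contradiction. $\square$

### 3.2 Learning with polynomially many queries

The constant $N$ above is very large. A stronger condition on two inputs avoids the Ramsey argument.

**Definition 2** (Trade-off dimension). *For a nonempty $W\subseteq\mathcal U$, let $\tau_{x,x'}(W)$ be the supremum of all $L$ for which there are pairs $(z_w,z_w')$ for $|w|<L$ and types $u_\eta\in W$ for $\eta\in\{0,1\}^L$ such that:*

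- *if $w0\sqsubseteq\eta$, then $z_w\in u_\eta(x)$ and $z'_w\notin u_\eta(x')$;*
- *if $w1\sqsubseteq\eta$, then $z_w\notin u_\eta(x)$ and $z'_w\in u_\eta(x')$.*

*Let $\tau(\mathcal U)=\sup_{x,x'}\tau_{x,x'}(\mathcal U)$.*

Thus $\tau(\mathcal U)=0$ exactly when $\mathcal U$ is a chain under pointwise inclusion.

**Lemma 4.** *We have $R(m,k)\le 2k\ln(2k)\,m^2\,\tau(\mathcal U)$.*

**Theorem 2.** *Let $\mathrm{VC}(\mathcal H)=d<\infty$ and $\tau(\mathcal U)=\tau<\infty$. Then $\mathcal H$ is learnable with respect to $\mathcal U$ with a perfect attack oracle and the sample complexities of Theorem 1. In the realizable case, the number of queries is*

$$O\big((\tau+1)\,m^3\,(d^*+\log(1/\delta))\,d\log(2d)\big).$$

The proofs are in Appendices B.2 and B.3. Since the condition involves only two inputs at a time, the perturbation sets can vary freely across the domain.

**Observation 2.** *Let $\mathcal C$ be a chain of types under pointwise inclusion. Let $\mathcal V$ be a class of types such that, for every $x$, the family $\{v(x):v\in\mathcal V\}$ has Littlestone dimension at most $\lambda$. Then*

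$$\mathcal U=\{x\mapsto c(x)\cap v(x):c\in\mathcal C,\ v\in\mathcal V\}$$

*satisfies $\tau(\mathcal U)\le2\lambda+1$.*

*Proof.* Take a tree as in Definition 2, with $u_\eta=c_\eta\cap v_\eta$, and consider a node labeled $(z,z')$. As $\mathcal C$ is a chain, either $z'\in c(x')$ implies $z\in c(x)$ for all $c\in\mathcal C$, or the reverse implication holds for all $c$.

In the first case, $z\in v_\eta(x)$ on the $0$-branch and $z\notin v_\eta(x)$ on the $1$-branch. So the node is a Littlestone split for the sets $v(x)$. In the second case it is a Littlestone split for the sets $v(x')$.

If the depth were $2\lambda+2$, Lemma 5(a) would give a Littlestone tree of depth $\lambda+1$ for one of the two families. $\square$

For example, fix a norm on $\mathbb R^p$ and consider all types

$$u(x)=B_r(x)\cap(x+E_x),$$

where $r\ge0$ and $x\mapsto E_x$ is an arbitrary assignment of linear subspaces. Here $\lambda\le p$, because each step along the all-positive path of a Littlestone tree increases the dimension of the span. So every VC class is learnable against these adversaries, with a sample size that has no separate dependence on $p$.

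For halfspaces with $p\ge2$, neither earlier theorem applies. Their Littlestone dimension is infinite, and unit segments in different directions give infinitely many incomparable types.

## 4 Beyond finite branching dimension

We now make precise what it means for an assumption on $\mathcal U$ to be structural.

**Definition 3** (Minor). *A class $\mathcal U'$ on a domain $\mathcal X'$ is a minor of $\mathcal U$ if it arises as follows. For each $x\in\mathcal X'$, choose a point $p(x)\in\mathcal X$, a set $D(x)\subseteq\mathcal X'$ and a map $q_x:D(x)\to\mathcal X$. For $u\in\mathcal U$, put*

$$u'(x)=\{x\}\cup\{z\in D(x):q_x(z)\in u(p(x))\}.$$

*Then $\mathcal U'=\{u':u\in\mathcal U_0\}$ for some nonempty $\mathcal U_0\subseteq\mathcal U$.*

In words, we may discard types and attacks, and copy or rename inputs and their perturbations. Minors preserve finiteness and the property of being a union of $K$ chains under inclusion. They also satisfy $\mathrm{br}(\mathcal U')\le\mathrm{br}(\mathcal U)$: to transfer a tree, replace a label $z$ at $x$ by $p(x)$ if $z=x$, and by $q_x(z)$ otherwise.

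**Theorem 3.** *If $\mathrm{br}(\mathcal U)=\infty$, then $\mathcal U$ has a minor on $\mathbb N$ with respect to which thresholds are not learnable with a perfect attack oracle. This holds in the realizable case with $\epsilon=\delta=1/3$, even if the learner is randomized and is told the distribution, which is supported on two points.*

The proof is in Appendix B.4. It extracts a regular pattern from the trees of Definition 1, and then makes the perturbations of two oppositely labeled inputs overlap. A robust classifier must then predict an entire hidden path of unknown length.

**Theorem 4.** *For every class $\mathcal U$, the following are equivalent for learning with a perfect attack oracle.*

1. *$\mathrm{br}(\mathcal U)<\infty$.*
2. *For every minor $\mathcal U'$ of $\mathcal U$, every VC class on its domain is agnostically learnable with respect to $\mathcal U'$.*
3. *For every minor $\mathcal U'$ of $\mathcal U$ on $\mathbb N$, thresholds are learnable with respect to $\mathcal U'$ in the realizable case.*

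*Proof.* Statement 1 implies 2 by monotonicity under minors, Observation 1 and Theorem 1. Statement 3 is a special case of 2. Finally, 3 implies 1 by Theorem 3. $\square$

Consequently, any condition on $\mathcal U$ that is inherited by minors and makes all VC classes learnable implies $\mathrm{br}(\mathcal U)<\infty$.

Minors cannot be dropped from the statement. Given any $\mathcal U$, enlarge the domain and add a private point $(x,u)$ to each set $u(x)$. One query now reveals $u^*$, so every VC class becomes learnable, although the branching dimension has not decreased. Passing to minors disregards such incidental information.

## 5 Conclusion

With a perfect attack oracle, the structural conditions on $\mathcal U$ that make all VC classes learnable are exactly those that force finite branching dimension. The dimension depends on two inputs at a time, and when it is finite the standard PAC sample complexities are attained.

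Two questions remain. We do not know whether the number of queries can be made polynomial in the branching dimension, and our agnostic learner uses exponentially many queries in the sample size. We have also not addressed computation: the procedure $\mathrm{Certify}$ evaluates ranks, and efficient versions for concrete classes would be useful.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

S. Ashkezari. Robust online learning. arXiv:2602.06775, 2026.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

A. Chernikov, N. Ramsey. On model-theoretic tree properties. *Journal of Mathematical Logic*, 2016.

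M. Džamonja, S. Shelah. On $\lhd^*$-maximality. *Annals of Pure and Applied Logic*, 2004.

S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Ramsey theorems for trees and a general "private learning implies online learning" theorem. arXiv:2407.07765, 2024.

S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

T. Lechner, V. Pathak, R. Urner. Adversarially robust learning with uncertain perturbation sets. NeurIPS, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

K. Milliken. A Ramsey theorem for trees. *Journal of Combinatorial Theory A*, 1979.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

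O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.

S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Ramsey lemmas for trees

For $k\ge2$, the $k$-ary tree with $n$ levels consists of the strings over $\{0,\dots,k-1\}$ of length less than $n$. A *subtree* is the image of such a tree under a map $\sigma$ with $\sigma(w)a\sqsubseteq\sigma(wa)$. We index its nodes by their preimages. These maps compose, and they preserve $\sqsubseteq$, $\lhd$ and longest common prefixes.

**Lemma 5.** *(a) If the nodes of a tree with $rn$ levels are colored with $r$ colors, there is a monochromatic subtree with $n$ levels.*

*(b) For all $k,r,n$ there is $N$ with the following property. If the pairs $\nu\lhd\mu$ of the $k$-ary tree with $N$ levels are colored with $r$ colors, there is a subtree with $n$ levels in which all such pairs have the same color.*

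*Proof.* (a) We show by induction that a tree with $n_1+\dots+n_r$ levels, where all $n_i\ge1$, has a subtree of some color $i$ with $n_i$ levels. Let the root have color $c$. If $n_c=1$, we are done. Otherwise apply induction to each child tree, with $n_c$ lowered by one. Either one child tree gives the desired subtree in another color, or all give subtrees of color $c$, which we join at the root.

(b) Call a subtree *good* if the color of $\nu\lhd\mu$ depends only on their longest common prefix. A single node is good. Suppose $M$ levels always suffice for a good subtree with $j$ levels, and consider a much deeper tree.

Let $A$ be the first $rM$ levels of the child tree in direction $0$. Color each node $\mu$ of the child tree in direction $1$ by the vector of colors of $(\nu,\mu)$, $\nu\in A$. By (a), this vector is constant on a subtree $B'$ with $M$ levels. The vector colors $A$, so (a) gives a subtree $A'\subseteq A$ with $M$ levels such that $A'\times B'$ is monochromatic.

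Take good subtrees with $j$ levels in $A'$, in $B'$, and in the other child trees. Joining them at the root gives a good subtree with $j+1$ levels.

Finally, take a good subtree with $rn+1$ levels. Color each internal node by the color of the pairs that branch there, and apply (a). $\square$

## B Proofs

We use three standard facts about set families of VC-dimension at most $d$ [Haussler and Welzl, 1987, Vershynin, 2018].

- *Nets.* Every finitely supported distribution has $O(\frac d\gamma\log\frac1\gamma)$ support points that meet all sets of mass greater than $\gamma$.
- *Uniform convergence.* With probability $1-\delta$, a sample of size $O((d+\log(1/\delta))/\gamma^2)$ estimates all masses to within $\gamma$.
- *Rademacher bound.* For any $n$ points $a_i$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_F\sum_i\sigma_i\mathbb 1[a_i\in F]\le c\sqrt{dn}$, where $c$ is an absolute constant.

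### B.1 Proof of Lemma 1

The error sets $\{(z,y):h(z)\ne y\}$ have VC-dimension $d$. Let $k\ge2$ bound the size of a $\gamma/2$-net for them.

Let $A_0\subseteq A$ be finite and nonempty. For any distribution on $A_0$, some $h\in\mathcal H$ is correct on a net, and so has error at most $\gamma/2$. By the minimax theorem, some mixture over $\mathcal H$ has error at most $\gamma/2$ on each attack in $A_0$. Uniform convergence for the dual class gives a tuple of $M=O(d^*/\gamma^2)$ hypotheses of which at most a $\gamma$ fraction fail on each attack in $A_0$. The number $M$ does not depend on $A_0$.

For each attack in $A$, the tuples with this property form a closed subset of the compact space $\bar{\mathcal H}^M$. We have shown that finitely many of these sets always intersect. Hence all of them intersect, and the uniform distribution on a common tuple is the required committee. $\square$

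### B.2 Proof of Theorems 1 and 2

By Lemma 3 or Lemma 4, $R(m,k)$ is finite for all $m$ and $k$, so $\mathrm{Certify}$ is available. The rest of the proof carries the bagging analysis of Hanneke and Shaeiri [2026] and Montasser [2026] over to committees.

**A leave-one-out inequality.** Suppose a committee $g_T$ is assigned to each multiset $T$ of examples. For a sample $S$, let $G_S=\mathbb E_I\,g_{S_I}$, where $I$ is a uniformly random subset of the indices. Let $S^{-i}$ denote $S$ without its $i$-th example. For every set $B$ of indices,

$$\sum_{i\in B}s(G_{S^{-i}},x_i,y_i)\le2\,\mathbb E_I\sum_{i\in B\cap I}s(g_{S_I},x_i,y_i)+2c\sqrt{d|B|}. \tag{3}$$

To see this, choose $z_i\in u^*(x_i)$ attaining $s(G_{S^{-i}},x_i,y_i)$, and put $a_i=|g_{S_I}(z_i)-y_i|$. Let $\sigma_i=1$ if $i\notin I$, and $\sigma_i=-1$ otherwise. Since $|g(z)-y|$ is affine in $g$,

$$s(G_{S^{-i}},x_i,y_i)=\mathbb E[a_i\mid i\notin I]=2\,\mathbb E\big[a_i\mathbb 1[i\in I]\big]+2\,\mathbb E[\sigma_ia_i].$$

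Now $a_i\le s(g_{S_I},x_i,y_i)$, and $\sum_{i\in B}\sigma_ia_i\le\max_{h\in\mathcal H}\sum_{i\in B}\sigma_i\mathbb 1[h(z_i)\ne y_i]$. The Rademacher bound gives (3).

Draw $2n$ examples. For $n<t\le2n$, let $G_t$ be the bagged committee of the first $t-1$ examples, and let $\bar G$ be the average of the $G_t$. Let $\mathcal F_t$ record the multiset of the first $t$ examples and the sequence of all later ones. Given $\mathcal F_t$, the $t$-th example is a uniform element of that multiset.

**The realizable case.** Take $\gamma=1/10$, so $k=O(d)$, and let $g_T=\mathrm{Certify}(T)$. Almost surely some $h\in\mathcal H$ is robustly correct on the whole sample, so no call gives up.

Apply (3) to the set $B$ of indices whose leave-one-out soft loss exceeds $1/5$. We get $|B|/5\le|B|/10+2c\sqrt{d|B|}$, so $|B|\le Cd$ with $C=400c^2$.

Let $\xi_t=\mathbb 1[s(G_t,x_t,y_t)>1/5]$. Then $\mathbb E[\xi_t\mid\mathcal F_t]\le Cd/n$, and all later $\xi_{t'}$ are determined by $\mathcal F_t$. Conditioning successively gives

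$$\mathbb E\exp\Big(\sum_t\xi_t\Big)\le(1+2Cd/n)^n\le e^{2Cd}.$$

Let $p_t$ be the expectation of $\xi_t$ given the first $t-1$ examples. Since $1-(1-e^{-1})p\le e^{-p/2}$, we also have $\mathbb E\exp(\sum_t(p_t/2-\xi_t))\le1$. Applying Markov's inequality twice shows that, with probability at least $1-2\delta/3$,

$$\sum_tp_t\le4Cd+4\ln(3/\delta).$$

If at most a quarter of the $G_t$ have soft loss above $1/5$ on an example, then $\bar G$ has soft loss at most $\frac14+\frac34\cdot\frac15=\frac25$ on it. Therefore

$$\Pr_{(x,y)\sim P}[s(\bar G,x,y)>2/5]\le\frac4n\sum_tp_t\le\epsilon$$

for $n=O((d+\log(1/\delta))/\epsilon)$.

The learner draws $M=O(d^*+\log(1/\delta))$ hypotheses independently from $\bar G$ and outputs their majority vote. Each draw chooses $t$ and $I$ and calls $\mathrm{Certify}$ once. By uniform convergence for the dual class, with probability $1-\delta/3$ their average differs from $\bar G$ by less than $1/10$ at every point. The vote is then robustly correct wherever $s(\bar G,x,y)\le2/5$.

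The number of queries is at most $Mm(R(m,k)+1)$, where $m=2n$. Lemmas 3 and 4 give the two stated bounds.

**The agnostic case.** Take $\gamma=\epsilon/10$, and fix $h^*\in\mathcal H$ whose loss is within $\gamma$ of the infimum. Let $g_T$ be the output of $\mathrm{Certify}$ on a largest sub-multiset of $T$ on which it does not give up, with ties broken by a fixed rule. The examples on which $h^*$ is robustly correct form one candidate. Hence

$$\sum_{(x,y)\in T}s(g_T,x,y)\le\sum_{(x,y)\in T}\big(\ell^{u^*}(h^*,x,y)+\gamma\big).$$

Let $\xi_t=s(G_t,x_t,y_t)-\ell^{u^*}(h^*,x_t,y_t)\in[-1,1]$. Inequality (3), applied to all of the first $t$ examples, gives $\mathbb E[\xi_t\mid\mathcal F_t]\le\gamma+2c\sqrt{d/n}$.

Apply the Azuma–Hoeffding inequality once in decreasing order of $t$, and once in increasing order. Together with convexity of $s$, this shows that with probability $1-\delta/2$,

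$$\mathbb E_P\,s(\bar G,x,y)\le\frac1n\sum_t\mathbb E_P\,s(G_t,x,y)\le\mathcal L^{u^*}_P(h^*)+\gamma+O\!\left(\sqrt{\frac{d+\log(1/\delta)}n}\right).$$

Let $J=\lceil1/\gamma\rceil$ and $f_j=\mathbb 1[\bar G>j/J]$ for $0\le j<J$. On every example, the average of $\ell^{u^*}(f_j,x,y)$ over $j$ is at most $s(\bar G,x,y)+\gamma$. For each label $y$, the loss is monotone in $j$, so the loss sets of the $f_j$ have VC-dimension at most two.

The learner uses the oracle to evaluate every $f_j$ on $n$ fresh examples, and outputs the best one. By uniform convergence, its excess loss is at most $3\gamma+O(\sqrt{(d+\log(1/\delta))/n})$ with probability $1-\delta$. This is at most $\epsilon$ for $n=O((d+\log(1/\delta))/\epsilon^2)$.

With $m=3n$, the number of queries is at most $2^mm(R(m,k)+1)+mJ$. $\square$

### B.3 Proof of Lemma 4

Assume $\tau(\mathcal U)<\infty$. Fix $T$ with $|T|\le m$, and let $W_0$ be the set of types that occur in scenarios for $T$. We may assume $W_0\neq\emptyset$. No type in $W_0$ allows all attacks of a dilemma.

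For nonempty $W\subseteq W_0$, let $\rho(W)$ be the sum of $\tau_{x,x'}(W)$ over ordered pairs of inputs of $T$. Give $W$ the weight $(2k)^{\rho(W)}$, and give the empty set weight zero. Weights are monotone under inclusion. Write $W_e$ for the types in $W$ that allow $e$, and $W[e,e']=W_e\setminus W_{e'}$.

For attacks $e,e'$ at inputs $x,x'$, at least one of $W[e,e']$ and $W[e',e]$ is empty or has smaller $\tau_{x,x'}$ than $W$. Otherwise their trees could be joined into a deeper tree for $W$. So one of them has at most $1/(2k)$ times the weight of $W$. We draw an arrow $e\to e'$ when $W[e,e']$ does.

Every tournament has a directed Hamiltonian path. Thus the attacks of a dilemma can be ordered as $e_1\to\dots\to e_k$. Since no type in $W$ allows them all,

$$W_{e_1}\subseteq W[e_1,e_2]\cup\dots\cup W[e_{k-1},e_k].$$

So $W_{e_1}$ is a union of sets whose total weight is at most half the weight of $W$. Call $e_1$ the attack *selected* by $W$.

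Let $\Phi(W)$ be the least total weight of a finite family of sets with union $W$. Fix a dilemma and an optimal family. Some attack $e$ is selected by members that carry at least a $1/k$ fraction of the weight. Restrict all members to the types that allow $e$, and split those that selected $e$ as above. This shows

$$\Phi(W_e)\le\Big(1-\frac1{2k}\Big)\Phi(W).$$

Follow such edges down a dilemma tree of depth $R$. The set of types at the leaf is nonempty, so

$$1\le\Big(1-\frac1{2k}\Big)^R(2k)^{m^2\tau(\mathcal U)}.$$

Taking logarithms proves the lemma. $\square$

### B.4 Proof of Theorem 3

Order binary strings from left to right: $w<\mu$ if $w\lhd\mu$, or $w1\sqsubseteq\mu$, or $\mu0\sqsubseteq w$.

**Lemma 6.** *Suppose $\mathrm{br}(\mathcal U)=\infty$. Let $L\ge1$, and let $F\subseteq\mathcal U$ be finite. There are points $x^0,x^1$, types $v_\mu\in\mathcal U$ and points $z_w^0,z_w^1$, indexed by binary strings of length less than $L$, with the following properties. Write $A^b_\mu=\{w:z^b_w\in v_\mu(x^b)\}$.*

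1. *Either $A^0_\mu=\{w:w>\mu\}$ for all $\mu$, or $A_\mu^0=\{w:w0\sqsubseteq\mu\}$ for all $\mu$.*
2. *Either $A^1_\mu=\{w:w<\mu\}$ for all $\mu$, or $A_\mu^1=\{w:w1\sqsubseteq\mu\}$ for all $\mu$.*
3. *For $u\in F$ and $b\in\{0,1\}$, whether $z_w^b\in u(x^b)$ does not depend on $w$.*

We call $b$ an *order side* in the first alternative and a *path side* in the second.

*Proof.* Take a very deep tree for $\mathrm{br}(\mathcal U)$, and label its root $(x,x')$. Give each node $\mu$ the type $u_\mu$ of a leaf below it. Then $u_\mu$ allows both labels of $\nu$ if $\nu\sqsubseteq\mu$, and excludes at least one if $\nu$ and $\mu$ are incomparable. These properties pass to subtrees.

By Lemma 5(a), we may assume that each $u\in F$ treats all first labels alike and all second labels alike. This will give property 3.

Color each pair $\nu\lhd\mu$ by four bits that record which labels of $\nu$ are allowed by $u_\mu$, and which labels of $\mu$ are allowed by $u_\nu$. By Lemma 5(b), pass to a subtree with $2L+1$ levels on which this color is constant. There are then coordinates $i_0,i_1$ such that $u_\mu$ excludes label $i_0$ of $\nu$ whenever $\nu\lhd\mu$, and label $i_1$ of $\nu$ whenever $\mu\lhd\nu$.

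Let $\pi$ double each bit of a string. Let $x^b$ be coordinate $i_b$ of $(x,x')$, let $z_w^b$ be label $i_b$ of $\pi(wb)$, and let $v_\mu=u_{\pi(\mu)01}$.

For $b=0$ there are three cases.

- If $w0\sqsubseteq\mu$, then $\pi(w0)\sqsubseteq\pi(\mu)01$, so $w\in A_\mu^0$.
- If $w\le\mu$, then $\pi(w0)\lhd\pi(\mu)01$, so $w\notin A_\mu^0$.
- Otherwise $\pi(\mu)01\lhd\pi(w0)$, and membership is the same for all such pairs $(w,\mu)$.

This proves property 1. For $b=1$, we likewise have $w\in A^1_\mu$ if $w1\sqsubseteq\mu$. If $w\ge\mu$, then $\pi(\mu)01\lhd\pi(w1)$, so $w\notin A^1_\mu$. Otherwise $\pi(w1)\lhd\pi(\mu)01$, and membership is constant. This proves property 2. $\square$

**The minor.** We construct blocks $j=1,2,\dots$ in turn. Put

$$M_j=2\sum_{i<j}2^{L_i},\qquad L_j=2^{M_j+j}.$$

For block $j$, apply Lemma 6 with $L=L_j$ and with $F$ the set of types chosen for earlier blocks. Call the resulting types $v_{j,\mu}$.

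Block $j$ consists of a point $a_j^1$, then a copy of the strings of length less than $L_j$ in the order $<$, and then a point $a^0_j$. Concatenating the blocks gives an ordered set that we identify with $\mathbb N$.

Let $D(a_j^b)$ be the strings of block $j$. Put $p(a_j^b)=x^b$ and $q_{a_j^b}(w)=z_w^b$, using the points chosen for that block. At all other points, $D$ is empty. The types $v_{j,\mu}$ then define a minor with types $v'_{j,\mu}$.

Let $P_j$ be uniform on $(a_j^1,1)$ and $(a_j^0,0)$. Under $v'_{j,\mu}$, the threshold that labels exactly the points before $\mu$ with $1$ has loss zero. A classifier $f$ with loss at most $1/3$ also has loss zero. On the strings of block $j$, it must therefore satisfy

$$f(w)=b\quad\text{whenever }wb\sqsubseteq\mu. \tag{4}$$

**The oracle.** Let the true type be $v'_{j,\mu}$. Only queries of the form $(f,a_i^b)$ can return a point. Let $Z$ be the set of strings in block $i$ on which $f$ differs from $f(a^b_i)$. If the type allows some element of $Z$, the oracle returns:

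- for $i\ne j$, the least allowed element of $Z$;
- for $i=j$ and an order side, $\max Z$ if $b=0$ and $\min Z$ if $b=1$;
- for $i=j$ and a path side, the shortest $w\in Z$ with $wb\sqsubseteq\mu$.

These are valid answers. The *signature* of $\mu$ is the list of sets $v'_{j,\mu}(a_i^b)$ for $i<j$ and $b\in\{0,1\}$. There are at most $2^{M_j}$ signatures. In the first two cases above, a returned point is determined by the query and the signature. For $i>j$ this uses property 3 of Lemma 6.

**Counting successes.** Consider a learner that makes $n$ queries, adding dummy queries if necessary. Its sample from $P_j$ does not depend on $\mu$. Fix the sample and the learner's random choices.

Group the strings $\mu$ on which the learner succeeds by their signature and by which of the $n$ answers were "robust". There are at most $2^{M_j+n}$ groups. We claim that each group $\Gamma$ satisfies

$$\sum_{\mu\in\Gamma}2^{-|\mu|}\le2. \tag{5}$$

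For $\mu\in\Gamma$, let $r(\mu)$ be the longest of the strings $wb$ such that $w$ was returned on a path side $b$ of block $j$. If there is none, let $r(\mu)$ be empty. In either case $r(\mu)\sqsubseteq\mu$.

Suppose $\mu'\in\Gamma$ and $r(\mu)\sqsubseteq\mu'$. We show by induction that the runs on $\mu$ and $\mu'$ coincide. If they agree so far, the next query is the same, and either both answers are "robust" or neither is. Outside the path sides of block $j$, the returned points agree because the signatures do. On a path side, let $w$ be the answer for $\mu$. Then $wb$ is a prefix of both $\mu$ and $\mu'$, so $w$ is also the shortest valid answer for $\mu'$.

Hence $r(\mu')=r(\mu)$, and the two runs output the same classifier. It follows that the distinct values of $r$ on $\Gamma$ form a prefix-free set.

For a fixed value $r$, the output is fixed, so by (4) there is at most one successful string of each length. These strings contribute at most $2\cdot2^{-|r|}$ to the sum. Kraft's inequality now gives (5).

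Finally, choose $\mu$ with probability $2^{-|\mu|}/L_j$. By (5), the probability of success is at most

$$\frac{2^{M_j+n+1}}{L_j}=2^{\,n+1-j}.$$

The bound remains true after averaging over the sample and the learner's randomness. For $j=n+3$, some type $v'_{j,\mu}$ therefore makes the learner succeed with probability at most $1/4$. Since $n$ was arbitrary, no bound on the number of queries suffices. $\square$
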